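# Off-grid inference with rough fields: Sharp rates for periodic log-Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines the accuracy of finite element inference for a log-Gaussian Cox process whose latent Matérn field has smoothness $0\le\nu<1$. We work on the two-dimensional torus with a fixed point pattern, a flat prior on the intercept and a regular mesh of width $h$, and we measure the $L^1$ error in the posterior moments of the intensity. The off-grid method of Simpson et al. (2016) has error of exact order $h^{2\nu}$. It is therefore less accurate than lattice counting when $\nu<1/2$, and it does not converge when $\nu=0$. Adding a deterministic offset gives exact order $h^2$ for every $0<\nu<1$. When $\nu=0$ and the intensity is a Gaussian multiplicative chaos with parameter $\gamma<2$, the corrected method still converges. We find its exact rate, which has a phase transition at $\gamma^2=4/3$. For the second moment, no piecewise linear log-intensity on a comparable number of convex cells can improve on this last rate, whatever the mesh, the approximating prior or the integration rule.

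## 1. Introduction

Many point patterns are clustered at every scale at which they can be examined, and the random fields used to model them are accordingly rough. The exponential covariance, which has Matérn smoothness $\nu=1/2$, has been used for log-Gaussian Cox processes since their introduction (Møller et al., 1998). First-order conditional autoregressions are standard in disease mapping (Besag et al., 1991), and their continuum limit has $\nu=0$ (Besag & Mondal, 2005).

Inference for these models requires a discretisation. The classical method counts points in the cells of a lattice (Waagepetersen, 2004). Simpson et al. (2016) instead evaluate the piecewise linear field of Lindgren et al. (2011) at the exact data locations and replace the integral in the likelihood by a sum. They obtain Hellinger bounds for the quadrature when $\nu>1$ and a weak bound of order $h^{1-\epsilon}$ for the finite element field when $\nu=1$. Their rates depend on the smoothness of the sample paths.

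Later bounds share this feature. On metric graphs with $\nu=1/2$, Bolin et al. (2025) prove Hellinger convergence of every order below $1/2$. For smooth functionals of a planar prior field with $0<\nu<1$, Bolin et al. (2018) prove weak order $2\nu$. At $\nu=0$, Rhodes & Vargas (2014) show that the exponentiated lattice field converges, without a rate. These results use different measures of error, but together they suggest that the order of convergence must vanish with the smoothness.

Our first aim is to show that, for posterior moments of the intensity, this is true of the off-grid method but is not a property of the problem. On a regular periodic mesh with $0\le\nu<1$, the off-grid method has order exactly $2\nu$. An offset that preserves its Poisson form raises the order to two for positive $\nu$, and gives a positive order at $\nu=0$ whenever the limiting chaos is subcritical. Our second aim is to find the limit of such improvements. At $\nu=0$ we determine the rate up to constants and prove a matching lower bound for the second moment over all meshes, including anisotropic and data-dependent ones.

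The proofs, given in the Appendix, use the Gaussian interpolation of Kahane (1985). They bound the error by the posterior chance that two points of the process fall close together. The decay of such probabilities is known in related models. The exponents and logarithms in (4) below appear in the fusion asymptotics of Baverez & Wong (2018) for Liouville correlation functions, and in the mean overlap of branching Brownian motion (Chataignier & Pain, 2024). Our contribution is to prove that this quantity is the exact discretisation error, and to identify a scheme that attains it.

## 2. Log-Gaussian Cox processes with rough fields

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and write $|x|$ for the distance from $x$ to the origin. Fix $\kappa>0$ and $0\le\nu<1$, and put $\alpha=1+\nu$. The Matérn field $Z$, for which $\tau(\kappa^2-\Delta)^{\alpha/2}Z$ is white noise, has covariance
$$K(x)=\tau^{-2}\sum_{\xi\in2\pi\mathbb Z^2}(\kappa^2+|\xi|^2)^{-\alpha}e^{i\xi\cdot x}.$$
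When $\nu=0$ it is a generalised field, and $K(x)=\gamma^2\log(1/|x|)+O(1)$ with $\gamma^2=1/(2\pi\tau^2)$. We call $\tau>0$ *admissible* if $\nu>0$, or if $\nu=0$ and $\gamma<2$.

For $0<h\le1$, let $\tilde Z_h$ be the convolution of $Z$ with a fixed smooth, radial, compactly supported probability density rescaled by $h$. Let $\tilde K_h$ be its covariance. For admissible $\tau$, the measures
$$\tilde M_h(dx)=\exp\{\tilde Z_h(x)-\tilde K_h(0)/2\}\,dx$$
converge weakly in probability to a nonzero measure $M$. If $\nu>0$, the density of $M$ is a constant multiple of $e^Z$. If $\nu=0$, then $M$ is a Gaussian multiplicative chaos (Kahane, 1985; Berestycki, 2017).

The data $Y=(s_1,\ldots,s_N)$ are $N\ge1$ distinct points, modelled as a Poisson process with intensity measure $e^\mu M$. The intercept $\mu$ has a flat prior. Integrating it out gives the marginal likelihood $\Gamma(N)m(Y)$, where $m$ is the joint density of points drawn from $M/M(\Omega)$:
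$$m(x_1,\ldots,x_l)=\exp\Big\{\sum_{i<j}K(x_i-x_j)\Big\}\,E\Big[\Big\{\int_\Omega e^{\sum_iK(x_i-w)}M(dw)\Big\}^{-l}\Big].\tag{1}$$
This follows from a Cameron–Martin shift. For $\nu=0$ it is the representation used by David et al. (2016) for Liouville correlation functions.

The $k$th posterior moment of the intensity measure has density
$$f_k(x)=\frac{\Gamma(N+k)}{\Gamma(N)}\,\frac{m(Y,x)}{m(Y)},\qquad x\in\Omega^k.\tag{2}$$
Thus $f_1$ is the posterior mean intensity, and $f_k$ is proportional to the predictive density of $k$ further points. These quantities remain meaningful when $Z$ has no point values.

## 3. Interpolation between nodes loses variance

Let $1/h\ge8$ be an integer. Place nodes $t_j$ on the lattice $h\mathbb Z^2/\mathbb Z^2$ and cut every lattice square along the same diagonal. Write $\phi_j$ for the piecewise linear basis functions and $[s]$ for the node nearest to $s$. The squares on which $[s]$ is constant are the *lattice cells*. The construction of Lindgren et al. (2011), with a matrix power when $\alpha$ is fractional, gives
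$$Z_h(s)=\sum_jz_j\phi_j(s),\qquad z\sim N\{0,\ \tau^{-2}h^{-2}(\kappa^2-\Delta_h)^{-\alpha}\},$$
where $\Delta_h$ is the five-point Laplacian.

We compare three approximations. Each has intensity $\lambda(s)=\exp\{\mu+U(s)\}$ and likelihood
$$\exp\Big(-h^2\sum_je^{\mu+z_j}\Big)\prod_{i=1}^N\lambda(s_i).$$
The lattice method takes $U^{\rm lat}(s)=Z_h([s])$. The off-grid method takes $U^{\rm off}(s)=Z_h(s)$.

The field $Z_h$ has smaller variance inside a triangle than at a node. The shortfall is
$$v_h(s)=\operatorname{var}(z_1)-\operatorname{var}\{Z_h(s)\}=\sum_{i<j}\phi_i(s)\phi_j(s)\operatorname{var}(z_i-z_j),\tag{3}$$
a sum with at most three nonzero terms. The corrected method takes
$$U^{\rm cor}(s)=Z_h(s)+v_h(s)/2.$$
This is the Wick normalisation of field theory. Other ways of restoring the variance of a finite-dimensional field are given by Finley et al. (2009) and Nychka et al. (2015).

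The offset is deterministic given the hyperparameters, so the likelihood keeps its Poisson form and its sparsity. For known hyperparameters it leaves the posterior distribution of $(\mu,z)$ unchanged. It alters the intensity between the nodes and, since it depends on $\tau$, the posterior distribution of $\tau$.

For each method, let $f_{k,h}$ be the $k$th posterior moment density of $\lambda$. It is given by (2) with $m$ replaced by
$$m_h(x_1,\ldots,x_l)=E\Big\{e^{\sum_iU(x_i)}\Big(h^2\sum_je^{z_j}\Big)^{-l}\Big\}.$$
We study the error $e_k=\|f_{k,h}-f_k\|_{L^1(\Omega^k)}$.

## 4. Convergence of the approximations

Define $\omega(h)=h^\zeta\{\log(e/h)\}^{-\beta}$, where
$$(\zeta,\beta)=\begin{cases}(2,\ 0),&0<\nu<1,\\ (2-\gamma^2,\ 0),&\nu=0,\ \gamma^2<4/3,\\ (2/3,\ 1/2),&\nu=0,\ \gamma^2=4/3,\\ \big((4-\gamma^2)^2/(8\gamma^2),\ 3/2\big),&\nu=0,\ 4/3<\gamma^2<4.\end{cases}\tag{4}$$
We write $\asymp$ when the ratio of two quantities lies between positive constants. The constants may depend on $Y$, $k$ and the hyperparameters.

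**Theorem 1.** *In the setting of Sections 2 and 3, fix an admissible $\tau$ and an integer $k\ge1$. As $h\to0$,*

*(i) $e_k^{\rm cor}\asymp\omega(h)$;*

*(ii) $e_k^{\rm off}\asymp h^{2\nu}$;*

*(iii) $e_k^{\rm lat}=O\{h+\omega(h)\}$, except that the bound is $O\{h\log(1/h)\}$ when $\nu=0$ and $\gamma=1$.*

The slower rates at $\nu=0$ might be blamed on the regular mesh, the discretised prior or the integration rule. The next theorem shows that none of these is responsible.

**Theorem 2.** *Let $\nu=0$ and $\gamma<2$, and fix $Y$ and $H\ge0$. There is a constant $c>0$ with the following property. Partition the unit square into at most $n$ convex polygons. Let $\lambda$ be any random function such that $\log\lambda$ is uniformly within $H$ of a random function that is affine on each polygon. Then*
$$\iint\big|E\{\lambda(x)\lambda(y)\}-f_2(x,y)\big|\,dx\,dy\ \ge\ c\,\omega(n^{-1/2}).$$
*Both the partition and the law of $\lambda$ may depend on $Y$.*

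The corrected method uses $2h^{-2}$ triangles and a bounded offset, so it attains this bound for every $\gamma<2$. The lattice method attains it when $1<\gamma<2$.

We next let $\tau$ be unknown, with $\kappa$ and $\nu$ fixed. Write $\pi$ and $\pi_h$ for its exact and approximate posterior distributions, and put $d_h=h^{-1}\sum_i|s_i-[s_i]|$.

**Theorem 3.** *Assume that the prior for $\tau$ is not a point mass and has compact support in the admissible range. Let $\zeta_*$ be the minimum of $\zeta$ over that support. Then $\|\pi_h^{\rm cor}-\pi\|_{\rm TV}=O(h^{\zeta_*})$. The distance $\|\pi_h^{\rm lat}-\pi\|_{\rm TV}$ is $O(h)$ if $\nu>0$ and tends to zero if $\nu=0$. For some $c,C>0$,*
$$c\,h^{2\nu}d_h-Ch^{\zeta_*}\le\|\pi_h^{\rm off}-\pi\|_{\rm TV}\le C(h^{2\nu}d_h+h^{\zeta_*}).$$
*If $Y$ contains a point other than the origin, then $\limsup_{h\to0}d_h>0$. For such data and $\nu=0$, the off-grid posterior distribution of $\tau$ does not converge to $\pi$.*

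Finally, Theorem 1 cannot be extended to $\gamma>2$, because a fixed part of the posterior mean intensity can collapse onto the data.

**Proposition 1.** *Let $\nu=0$, $\gamma>2$ and $N=1$. For each of the three methods there is a $c>0$ such that, for every $r>0$,*
$$\liminf_{h\to0}\int_{|x-s_1|<r}f_{1,h}(x)\,dx\ge c.$$
*In particular, $f_{1,h}$ has no limit in $L^1(\Omega)$.*

## 5. Examples

### 5.1. Exponential and rougher covariances

For $\nu=1/2$, the off-grid error has exact order $h$, so using the precise data locations gains no order over counting. For $\nu=1/4$ it has order $h^{1/2}$, while the lattice error is still $O(h)$. In both cases the corrected error has order $h^2$.

### 5.2. A first-order conditional autoregression

Let $\nu=0$. As $h\to0$, $\tau^2\operatorname{var}(z_i-z_j)$ tends to the effective resistance of the square lattice. This is $1/2$ along an edge and $2/\pi$ across a diagonal (Spitzer, 1976). If $\phi_0$ belongs to the right-angled vertex of the triangle containing $s$, and $\phi_1,\phi_2$ to its other vertices, then (3) becomes
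$$v_h(s)=\gamma^2\{\pi\phi_0(\phi_1+\phi_2)+4\phi_1\phi_2\}+o(1).$$
For $\gamma=1$, the off-grid posterior mean intensity at a centroid tends to about 56% of the corrected value. The limiting average of $v_h/2$ over a triangle is $(\pi+2)\gamma^2/12\approx0.43\gamma^2$. A typical data point lowers the log marginal likelihood by this amount, so the off-grid method favours weak clustering however fine the mesh.

The optimal exponents for $\gamma=1/2$, $1$ and $3/2$ are $7/4$, $1$ and $49/288$. Halving $\omega(n^{-1/2})$ asymptotically requires about $2.2$, $4$ and $3500$ times as many triangles, respectively.

## 6. Discussion and future work

Our results concern fields rougher than those in the theorems of Simpson et al. (2016), and do not contradict those theorems. We have measured errors in moments of the intensity and in the posterior distribution of $\tau$, rather than in the Hellinger distance between laws of the whole field. Any further error from a Laplace approximation is excluded.

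The upper bounds use periodicity and a regular mesh. Irregular meshes would need an analogue of Lemma A1, and windows with a boundary would also need a boundary version of Lemma A4. Theorem 2 does not cover global basis functions, and for $\nu>0$ we do not claim that $h^2$ is optimal among all schemes. The critical case $\gamma=2$ is not treated here.

## Appendix

### A.1. Covariance estimates

Below, $c$ and $C$ are positive constants that do not depend on $h$ or on the locations being varied. Put
$$\eta=\nu/(1+\nu),\qquad\epsilon(x,y)=h(|x-y|+h)^{\eta-1}.$$
Then $\eta\le\nu$, $\eta<1/2$ and $\epsilon\le1$, and $\eta>\nu/2$ if $\nu>0$. Moving either argument by $O(h)$ changes $\epsilon$ by a bounded factor.

If $\nu>0$, then $\tilde K_h$ is uniformly bounded. If $\nu=0$, convolution of the logarithm gives
$$\tilde K_h(x)=-\gamma^2\log(|x|+h)+O(1).\tag{A1}$$
Write $K_h(x,y)=\operatorname{cov}\{Z_h(x),Z_h(y)\}$.

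**Lemma A1.** *For every $\tau>0$,*

*(a) $|\nabla^j\tilde K_h(x)|\le C(|x|+h)^{2\eta-j}$ for $j=1,2$;*

*(b) $|\tilde K_{h/2}(x-y)-\tilde K_h(x-y)|+|K_h(x,y)-\tilde K_h(x-y)|\le C\epsilon(x,y)^2$;*

*(c) $v_h(s)\asymp h^{2\nu-1}|s-[s]|$.*

*Proof.* Suppose that $0<q\le2$ and that a smooth function $\sigma$ satisfies
$$|\nabla^j\sigma(\xi)|\le C(1+|\xi|)^{q-2-j}(1+h|\xi|)^{-3}\qquad(0\le j\le3).$$
Split $\sigma$ smoothly into pieces on which $1+|\xi|\asymp L$, for $L=1,2,4,\ldots$. Each piece contains $O(L^2)$ frequencies, and three summations by parts gain a factor $(L|x|)^{-3}$. Hence
$$\Big|\sum_{\xi\in2\pi\mathbb Z^2}\sigma(\xi)e^{i\xi\cdot x}\Big|\le C\sum_LL^q(1+L|x|)^{-3}(1+Lh)^{-3}\le C(|x|+h)^{-q}.\tag{A2}$$

The Fourier coefficients of $\tau^2\tilde K_h$ are $\chi(h\xi)(\kappa^2+|\xi|^2)^{-\alpha}$, where $\chi$ is a Schwartz function with $\chi(\xi)=1+O(|\xi|^2)$. Part (a) is (A2) with $q=j-2\eta$.

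Put $\ell_h(\xi)=4h^{-2}\{\sin^2(h\xi_1/2)+\sin^2(h\xi_2/2)\}$. Choose a smooth $\psi$, supported in $[-3\pi/2,3\pi/2]^2$ and equal to one on $[-\pi/2,\pi/2]^2$, whose $2\pi\mathbb Z^2$-translates sum to one. At the nodes,
$$\tau^2K_h(t_i,t_j)=\sum_{\xi\in2\pi\mathbb Z^2}\psi(h\xi)\{\kappa^2+\ell_h(\xi)\}^{-\alpha}e^{i\xi\cdot(t_i-t_j)}.$$
On the support of $\psi(h\cdot)$ we have $\ell_h(\xi)\asymp|\xi|^2$, and the $j$th derivatives of $\ell_h(\xi)-|\xi|^2$ are $O(h^2|\xi|^{4-j})$ for $j\le 3$.

Consider the difference between these coefficients and those of $\tau^2\tilde K_h$. After division by $h^2$, it satisfies the hypothesis of (A2) with $q=2-2\eta$. For $|\xi|\le1/h$ this follows from the expansions of $\ell_h$ and $\chi$. For $|\xi|>1/h$ it holds for each term separately. The same reasoning applies to $\tilde K_{h/2}-\tilde K_h$.

This proves (b) except for $K_h$ between nodes. There $K_h$ is the piecewise linear interpolant of its nodal values in each argument, and by (a) the interpolation error for $\tilde K_h$ is $O(\epsilon^2)$.

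For two vertices of a triangle,
$$\operatorname{var}(z_i-z_j)=2\tau^{-2}\sum_\xi[1-\cos\{\xi\cdot(t_i-t_j)\}]\{\kappa^2+\ell_h(\xi)\}^{-\alpha},$$
where the sum is over the $h^{-2}$ frequencies in $(-\pi/h,\pi/h]^2$. This is at least $ch^{2\alpha-2}=ch^{2\nu}$ and at most $Ch^2\sum(1+|\xi|)^{-2\nu}\le Ch^{2\nu}$. Since $\sum_{i<j}\phi_i\phi_j\asymp1-\max_j\phi_j\asymp|s-[s]|/h$, part (c) follows from (3). ∎

### A.2. A general comparison of two Gaussian models

Let $\Omega^\circ$ be a second copy of $\Omega$. The first copy carries the field evaluated at observed points, and the second carries the field used in the integral. For a centred Gaussian process $X$ on $\Omega\cup\Omega^\circ$ with covariance $R$, put $W=\exp\{X-\operatorname{var}(X)/2\}$. For $b>0$ and a list $\mathbf x=(x_1,\ldots,x_l)$, define
$$Q_b(\mathbf x)=E\Big\{W(x_1)\cdots W(x_l)\Big(\int_{\Omega^\circ}W\Big)^{-b}\Big\}.$$
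We omit $b$ when it equals the length of the list. Every process used below is a finite sum of processes that are piecewise smooth or finite-dimensional. Its supremum therefore has Gaussian tails, which justifies differentiation under the expectation.

Weighting by $W(x)$ shifts $X$ by $R(x,\cdot)$. This and the definition give
$$Q_b(\mathbf x)=e^{\sum_{i<j}R(x_i,x_j)}E\Big[\Big\{\int_{\Omega^\circ}e^{\sum_iR(x_i,w)}W(w)\,dw\Big\}^{-b}\Big],\tag{A3}$$
$$\int_{\Omega^\circ}Q_{b+1}(\mathbf x,w)\,dw=Q_b(\mathbf x).\tag{A4}$$

Given independent processes $X_0$ and $X_1$, put $D=R_1-R_0$. The process $(1-u)^{1/2}X_0+u^{1/2}X_1$ has covariance $R_u=R_0+uD$. Gaussian integration by parts gives Kahane's interpolation formula, which here reads
$$\begin{aligned}\partial_uQ_b(\mathbf x)={}&\sum_{i<j}D(x_i,x_j)Q_b(\mathbf x)-b\sum_i\int D(x_i,y)Q_{b+1}(\mathbf x,y)\,dy\\&+\tfrac12b(b+1)\iint D(y,y')Q_{b+2}(\mathbf x,y,y')\,dy\,dy'.\end{aligned}\tag{A5}$$
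The integrals are over $\Omega^\circ$. By (A4), $|\partial_u\log Q_b|\le C\sup|D|$. Thus
$$\text{a bounded change in the covariance changes }Q_b\text{ by a bounded factor.}\tag{A6}$$
We also use Kahane's convexity inequality in the following form. If $R_0\le R_1+C$, then for every nonzero finite measure $\sigma$,
$$E\Big\{\Big(\int W_0\,d\sigma\Big)^{-b}\Big\}\le C'E\Big\{\Big(\int W_1\,d\sigma\Big)^{-b}\Big\},\tag{A7}$$
where $C'$ depends only on $C$ and $b$.

Write $\tilde Q_b$ for $Q_b$ when $X=\tilde Z_h$ on both copies. Let $\mathcal E_p$ be the sum of $\epsilon^p$ over all pairs in a list. For $k\ge0$ and $p=1,2$, put
$$J_p=\int_{\Omega^{k+3}}\mathcal E_p(Y,w)\,\tilde Q(Y,w)\,dw.$$
Let $\bar D$ be obtained from $D$ by averaging each argument that lies in $\Omega^\circ$ over its lattice cell.

**Lemma A2.** *Let $R_0(x,y)=\tilde K_h(x-y)$, let $Q^1$ correspond to $R_1$, and assume that $|D|\le C\epsilon$. Then*
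$$\int_{\Omega^k}|Q^1(Y,x)-\tilde Q(Y,x)|\,dx\le CJ_1.$$
*If also $|\bar D|\le C\epsilon^2$, then $J_1$ may be replaced by $J_2$.*

*Proof.* By (A6), $Q\asymp\tilde Q$ along the interpolation. The first claim then follows from (A5), using (A4) to add integration variables.

For the second, let $y$ and $y'$ lie in the same lattice cell of the same copy. Lemma A1(a) and the assumption on $D$ give
$$|R_u(x,y')-R_u(x,y)|\le C\epsilon(x,y)\le C.$$
By (A3), moving an argument within its cell therefore changes $Q$ by a bounded factor.

We need a sharper form of this. Write (A3) as $Q(\mathbf x,y)=P_yE(I_y^{-b})$, with $b=l+1$. Then $|P_{y'}-P_y|\le CP_y\sum_i\epsilon(x_i,y)$ and $I_{y'}\asymp I_y$, so
$$|I_{y'}^{-b}-I_y^{-b}|\le CI_y^{-b-1}\int\epsilon(y,w)\,e^{R_u(y,w)+\sum_iR_u(x_i,w)}W(w)\,dw.$$
Multiply by $P_y$, take expectations and undo the shift. With (A4) this yields
$$|Q(\mathbf x,y')-Q(\mathbf x,y)|\le C\int\Big\{\epsilon(y,w)+\sum_i\epsilon(x_i,y)\Big\}Q(\mathbf x,y,w)\,dw.\tag{A8}$$

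Now take $\mathbf x=(Y,x)$ in (A5). In the first sum $D=\bar D$. In each integral, let $\bar Q$ be the cell average of $Q$ in the integration variables. Averaging is self-adjoint, so
$$\int DQ=\int\bar DQ+\int D(Q-\bar Q).$$
The first term carries a factor $\epsilon^2$. In the second, apply (A8) once for each integration variable. This produces products of two values of $\epsilon$, each bounded by the sum of their squares. Hence
$$|\partial_uQ(\mathbf x)|\le C\int_{\Omega^3}\mathcal E_2(\mathbf x,w)\,\tilde Q(\mathbf x,w)\,dw.$$
Integrating over $x$ and $u$ completes the proof. ∎

### A.3. Two nearby points when $\nu=0$

In this section $\nu=0$ and $\gamma<2$. We use two standard moment bounds (Rhodes & Vargas, 2014, §2; Berestycki & Powell, 2024, Ch. 3). For each nonempty open set $A$ and each $b>0$,
$$\sup_hE\{\tilde M_h(A)^{-b}\}<\infty.\tag{A9}$$
For $0<q<1$ and any disc $A$ of radius $r\in[h,1]$,
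$$E\{\tilde M_h(A)^q\}\le Cr^{(2+\gamma^2/2)q-\gamma^2q^2/2}.$$
Fix $0<q<\min(1,4/\gamma^2-1)$. Summing the second bound over dyadic annuli gives
$$E\Big[\Big\{\int_{|w-x|\le r}(|w-x|+h)^{-\gamma^2}\tilde M_h(dw)\Big\}^q\Big]\le Cr^{q\{2-(1+q)\gamma^2/2\}},\tag{A10}$$
and the exponent on the right is positive.

It follows that $\tilde Q(\mathbf x)\to m(\mathbf x)$ as $h\to0$, for any list of distinct points. Indeed, the integral in (A3) converges in probability away from those points, (A10) controls the part near them, and (A9) gives uniform integrability of its negative powers.

The next estimate is classical in the theory of branching processes in random environments (Kozlov, 1976; Guivarc'h & Liu, 2001). We include a short proof.

**Lemma A3.** *Let $B_j$ be a standard Gaussian random walk with $B_0=0$, and let $S_j=B_j+aj$. Put $a_+=\max(a,0)$, and let $\beta$ be $0$, $1/2$ or $3/2$ according as $a<0$, $a=0$ or $a>0$. If $u>0$ and $\theta>a_+$, then for $n\ge0$,*
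$$E\Big\{\Big(\sum_{j=0}^ne^{uS_j}\Big)^{-\theta/u}\Big\}\asymp E\big(e^{-\theta\max_{j\le n}S_j}\big)\asymp(n+1)^{-\beta}e^{-a_+^2n/2}.$$
*The middle term is also at most $e^{-a_+^2n/2}$.*

*Proof.* The first term is at most the second. The last assertion follows from $\theta\max_jS_j\ge a_+S_n$. If $a<0$, the infinite sum $\sum_je^{uS_j}$ is finite almost surely, which settles that case.

Let $a\ge0$ and $B_n^*=\max_{j\le n}B_j$. For $x,y\ge0$, the ballot estimates (Aïdékon & Shi, 2014, §2) are
$$\operatorname{pr}(B_n^*\le x)\le\frac{C(1+x)}{(n+1)^{1/2}},\qquad\operatorname{pr}(B_n^*\le x,\ y\le x-B_n\le y+1)\le\frac{C(1+x)(1+y)}{(n+1)^{3/2}}.$$
Both are sharp at $x=y=0$, the first by Sparre Andersen's theorem and the second by cyclic permutation of the increments.

A change of measure turns the middle term into $e^{-a^2n/2}E(e^{aB_n-\theta B_n^*})$. If $a=0$, the first ballot estimate gives the upper bound. If $a>0$, the second does, because the sum of $(1+x)(1+y)e^{-(\theta-a)x-ay}$ over nonnegative integers is finite.

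For the lower bound, let $F=\{B_n^*\le0\}$ if $a=0$, and $F=\{B_n^*\le0,\ B_n\ge-1\}$ if $a>0$. Then $\operatorname{pr}(F)\asymp(n+1)^{-\beta}$. The Markov property and the ballot estimates give
$$E(e^{uB_j};F)\le C(j+1)^{-3/2}(n-j+1)^{-\beta}.$$
Hence $E(\sum_je^{uB_j}\mid F)\le C$. Change measure in the first term, restrict to $F$, and apply Jensen's inequality conditionally on $F$. ∎

Put $\rho(r)=r^{-2}\omega(r)$. The following lemma is a version of the fusion estimate of Baverez & Wong (2018) that is uniform in the smoothing. Like theirs, the proof separates the field into radial and lateral parts.

**Lemma A4.** *Fix $b\ge1$ and $\delta>0$. Let $Y'$ be a possibly empty list of points at distance at least $\delta$ from each other and from $x$ and $y$. Then*
$$\tilde Q_b(x,y,Y')\asymp\rho(|x-y|+h).$$
*Consequently $m(x,y,Y')\asymp\rho(|x-y|)$ for $x\ne y$. With $r^{\zeta-2}$ in place of $\rho(r)$, the upper bound is uniform for $\gamma$ in compact subsets of $(0,2)$.*

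*Proof.* Take $x=0$ and put $r=|y|+h$. By (A1) and (A3),
$$\tilde Q_b\asymp r^{-\gamma^2}E(I^{-b}),\qquad I=\int F\,d\tilde M_h,\qquad F(w)=\prod_{s\in(x,y,Y')}(|w-s|+h)^{-\gamma^2}.$$
Let $n=\max\{0,\lfloor\log(1/r)\rfloor-1\}$, so that $r\asymp e^{-n}$. Partition $\Omega$ into
$$A_j=\{e^{-j-1}<|w|\le e^{-j}\}\quad(0\le j<n),\qquad A_n=\{|w|\le e^{-n}\}.$$
Put $L_0=1$ and $L_j=e^{j-1}$ for $j\ge1$. For $j\ge1$, multiplication by $L_j$ maps $A_j$ into the disc of radius $e^{-1}$, where toroidal and Euclidean distances are comparable.

Let $Z^{(j)}$ be a copy of $\tilde Z_{L_jh}$. Take these fields independent of each other and of a standard Gaussian random walk $B$, and define
$$X^*(w)=\gamma B_j+Z^{(j)}(L_jw),\qquad w\in A_j.$$
By (A1), its covariance $R^*$ equals $\tilde K_h+O(1)$ within each $A_j$. Between $A_i$ and $A_j$, with $i<j$, it equals $\gamma^2i$. There $\tilde K_h\ge\gamma^2i-C$, and $\tilde K_h\le\gamma^2i+C$ if $j\ge i+2$. Thus $R^*\le\tilde K_h+C$ everywhere, while $\tilde K_h\le R^*+C$ on the union of the sets with even index.

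Rescaling gives
$$\int_{A_j}FW^*=e^{\gamma S_j}G_j,\qquad S_j=B_j+aj,\qquad a=\frac{3\gamma}2-\frac2\gamma.$$
Here the $G_j$ are independent of $B$. Up to a bounded factor, $G_j$ is the integral over $L_jA_j$ of $e^{-2\gamma^2j}F(\cdot/L_j)$ against a copy of $\tilde M_{L_jh}$.

On $A_j$ we have
$$c\le e^{-2\gamma^2j}F(w)\le C\sum_{s\in(x,y,Y')}\{e^j(|w-s|+h)\}^{-\gamma^2}.$$
For the upper bound, at least one of $|w|+h$ and $|w-y|+h$ exceeds $ce^{-j}$. Also, if $w$ is within $\delta/2$ of a point of $Y'$, then $j$ and all the other factors are bounded. Each $s$ may be replaced by its nearest point in the closure of $A_j$ at the cost of a constant. So (A9) and (A10) give $E(G_j^{-b})\le C$ and $E(G_j^q)\le C$.

Now (A7) yields
$$c\,E\Big\{\Big(\sum_{j\le n}e^{q\gamma S_j}\Big)^{-b/q}\Big\}\le E(I^{-b})\le C\,E\Big\{\exp\Big(-b\gamma\max_{j\le n,\ j\text{ even}}S_j\Big)\Big\}.$$
On the left we used subadditivity of the $q$th power and Jensen's inequality conditionally on $B$. On the right we kept only the even index that maximises $S_j$.

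Since $\gamma<2$, we have $b\gamma>a$. Apply Lemma A3 to $S_j$ on the left and to $S_{2j}/\sqrt2$ on the right. Both sides have order $(n+1)^{-\beta}e^{-a_+^2n/2}$. The result follows because $a$ has the sign of $\gamma^2-4/3$ and $\zeta=2-\gamma^2+a_+^2/2$.

For the uniform bound, use the last assertion of Lemma A3. The bound (A9) is locally uniform in $\gamma$ by (A7). ∎

In particular $\tilde Q(Y)\asymp1$ and $0<m(Y)<\infty$. For $N=1$ both equal one, by stationarity.

### A.4. Upper bounds

**Theorem A1.** *For admissible $\tau$ and $k\ge0$,*
$$\|m_h^{\rm cor}(Y,\cdot)-m(Y,\cdot)\|_{L^1(\Omega^k)}\le C\omega(h).$$
*For the lattice method the bound is that of Theorem 1(iii). Uniformly over a compact set of admissible $\tau$, the corrected error is $O(h^{\zeta_*})$, where $\zeta_*$ is the minimum of $\zeta$ on the set. The lattice error is uniformly $O(h)$ if $\nu>0$, and $O\{h^{\min(1,\zeta_*)}\log(1/h)\}$ if $\nu=0$.*

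*Proof.* We first bound $J_p$. If $\nu>0$, the covariances are bounded, so (A6) gives $\tilde Q\asymp1$. Since $|x|^{2\eta-2}$ is integrable, $J_p\le Ch^p$. Also $\tilde Q\to m$, because $\tilde K_h\to K$ uniformly.

Let $\nu=0$, and let $4\delta$ be the smallest distance between data points, with $\delta=1/8$ if $N=1$. Integrating out unused variables by (A4) gives
$$J_p\le Ch^p+C\sum_i\int\epsilon(s_i,y)^p\,\tilde Q(Y,y)\,dy+C\iint\epsilon(0,v)^p\,\tilde Q(Y,y,y+v)\,dy\,dv.$$
If $s_i$ is the data point nearest to $y$, Lemma A4 gives $\tilde Q(Y,y)\le C\rho(|y-s_i|+h)$.

In the double integral, the region $|v|>\delta$ contributes $O(h^p)$, by (A4). When $|v|\le\delta$, every data point except the one nearest to $y$ is at distance at least $\delta$ from $y$ and $y+v$. Delete these points from (A3), keeping the exponent. Their contribution to the prefactor is bounded above, and their contribution to the integrand is bounded below. By stationarity,
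$$\tilde Q(Y,y,y+v)\le C\sum_i\tilde Q_{N+2}(s_i-y,0,v).$$
By (A4) and Lemma A4, the integral of the right side over $y$ is at most $C\tilde Q_{N+1}(0,v)\le C\rho(|v|+h)$. Therefore
$$J_p\le Ch^p+C\int_h^1(h/r)^p\,\omega(r)\,\frac{dr}r.\tag{A11}$$
As $\zeta<2$, this gives $J_2\le C\omega(h)$. It also gives $J_1\le C\{h+\omega(h)\}$ unless $\zeta=1$, in which case $J_1\le Ch\log(1/h)$.

We now apply Lemma A2 three times, for any admissible parameters.

First take $R_1=\tilde K_{h/2}$. By Lemma A1(b), $|D|\le C\epsilon^2$, so halving $h$ changes $\tilde Q(Y,\cdot)$ by $O\{\omega(h)\}$ in $L^1$. Since $\sum_{j\ge0}\omega(2^{-j}h)\le C\omega(h)$ and $\tilde Q\to m$ almost everywhere,
$$\|\tilde Q(Y,\cdot)-m(Y,\cdot)\|_{L^1}\le C\omega(h).$$

Next take $X_1(x)=Z_h(x)$ on $\Omega$ and $X_1(y)=Z_h([y])$ on $\Omega^\circ$. The nodal variance cancels between numerator and denominator, so $Q^1=m_h^{\rm cor}$. Lemma A1(a,b) gives $|D|\le C\epsilon$. Each node is the centroid of its lattice cell, so the linear terms in the Taylor expansion of $\tilde K_h$ vanish on averaging. Hence $|\bar D|\le C\epsilon^2$, and the bound $CJ_2$ applies.

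Finally take $X_1=Z_h([\cdot])$ on both copies. Then $Q^1=m_h^{\rm lat}$ and $|D|\le C\epsilon$, so the bound $CJ_1$ applies.

For the uniform statements, replace $\omega(r)$ by $r^\zeta$ in (A11), as Lemma A4 permits. ∎

Since $m(Y)>0$, Theorem A1 and (2) prove Theorem 1(iii) and the upper bound in Theorem 1(i). We also record that (A6) and the boundedness of $v_h$ give
$$m_h^{\rm lat}\asymp m_h^{\rm off}\asymp m_h^{\rm cor}\asymp\tilde Q\tag{A12}$$
for every $\tau>0$, admissible or not.

### A.5. Lower bounds

When $\nu=0$, the inequality $\log\{e/(ur)\}\le\log(e/u)\log(e/r)$ for $u,r\le1$ gives
$$\inf_{0<r\le1}\frac{\rho(ur)}{\rho(r)}\ge u^{\zeta-2}\{\log(e/u)\}^{-\beta}\longrightarrow\infty\qquad(u\to0).\tag{A13}$$

*Proof of the lower bound in Theorem 1(i).* Restrict $(x_2,\ldots,x_k)$ to a fixed product of discs that are separated from each other and from $Y$. Regard $f=f_k$ and $f_h=f_{k,h}^{\rm cor}$ as functions of $x=x_1$, and put $r=|x-s_1|$. All estimates below are uniform in the other arguments.

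Let $\nu=0$. By Lemma A4, the integral of $f$ over $\{r\le uh\}$ is at least $c(uh)^2\rho(uh)$. By (A12), that of $f_h$ is at most $C(uh)^2\rho(h)$. The constants do not depend on $u\in(0,1)$. By (A13), a sufficiently small fixed $u$ makes the difference at least $c\,\omega(h)$.

Let $\nu>0$. By (1), $f(x)=e^{K(x-s_1)}F(x)$, where $F$ is bounded below and has two bounded derivatives near $s_1$. To see this, let $h\to0$ in Lemma A1(a), which shows that $e^K$ has integrable weak derivatives up to order two. The integral in (1) is the convolution of $e^K$ with a positive random function whose supremum and reciprocal infimum have all moments.

Near the origin the Matérn covariance has the form $K_1(x)-|x|^{2\nu}K_2(x)$, with $K_1,K_2$ smooth and $K_2(0)>0$. Hence, for small $r$,
$$\Delta f\le-cr^{2\nu-2}+Cr^{4\eta-2}.$$

By (A3), $f_h$ depends on $x$ only through $K_h(x,\cdot)$. This is affine in $x$ on each triangle, and Lemma A1(a,b) gives $|\nabla_xK_h(x,w)|\le C(|x-w|+h)^{2\eta-1}$. Differentiating (A3) twice inside a triangle therefore produces only products of two such gradients. They are evaluated at the other arguments or integrated against bounded functions $Q$. Thus $|\Delta f_h|\le Cr^{4\eta-2}$ near $s_1$.

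Since $4\eta>2\nu$, there is a fixed annulus around $s_1$ on which $\Delta(f_h-f)\ge1$ inside every triangle. Let $T$ be a triangle in this annulus. Choose a smooth $\psi\ge0$ with compact support in its interior, such that $\int\psi\ge ch^2$ and $|\Delta\psi|\le Ch^{-2}$. Then
$$ch^2\le\int(f_h-f)\Delta\psi\le Ch^{-2}\int_T|f_h-f|.$$
The annulus contains at least $ch^{-2}$ triangles, so $e_k^{\rm cor}\ge ch^2$. ∎

*Proof of Theorem 1(ii).* From the definitions,
$$f_{k,h}^{\rm off}(x)=f_{k,h}^{\rm cor}(x)\exp\Big\{-\tfrac12\sum_{i=1}^kv_h(x_i)\Big\}.$$
By Lemma A1(c), $0\le v_h\le Ch^{2\nu}$, and $v_h\ge ch^{2\nu}$ on a fixed fraction of each lattice cell. The proof of Lemma A2 shows that $f_{k,h}^{\rm cor}$ changes by a bounded factor as $x_1$ moves within a cell. Its total mass tends to $\Gamma(N+k)/\Gamma(N)$. Hence $\|f_{k,h}^{\rm off}-f_{k,h}^{\rm cor}\|_{L^1}\asymp h^{2\nu}$. The claim follows from part (i), because $\omega(h)=o(h^{2\nu})$. ∎

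*Proof of Theorem 2.* Choose $\delta$ smaller than all distances between data points and such that $9\pi N\delta^2\le1/16$. Put $\ell=n^{-1/2}/8$. The class of partitions grows with $n$, so we may assume that $\ell\le\delta$.

The polygons of area at least $1/(2n)$ cover at least half of the square. Let $T$ be the interior of one of them. Its diameter is at least $(2n)^{-1/2}$, so it contains points $p$ and $p'$ at Euclidean distance $4\ell$. Put
$$v_T=(p'-p)/4,\qquad T'=T/2+(p+p')/4.$$
The set $T'$ has a quarter of the area of $T$. By convexity, $y$ and $y\pm v_T$ lie in $T$ whenever $y\in T'$.

Let $G$ be the union of the sets $T'$, with the points within $3\delta$ of $Y$ removed. It has area at least $1/16$. The maps $y\mapsto y^\pm=y\pm v_T$ are injective on $G$ and preserve area.

Write $g(x,y)=E\{\lambda(x)\lambda(y)\}$, which we may assume integrable, and put $\Psi=|g-f_2|$. The exponential of an affine function is convex, so for $y\in G$,
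$$g(x,y)\le\tfrac12e^{2H}\{g(x,y^+)+g(x,y^-)\}.$$
Suppose that $u<1/2$ and $u\ell/2\le|x-y|\le u\ell$. Lemma A4 gives $f_2(x,y)\ge c\rho(u\ell)$ and $f_2(x,y^\pm)\le C\rho(\ell)$. By (A13) we can fix $u$, independently of $n$, so small that
$$\Psi(x,y)+\tfrac12e^{2H}\{\Psi(x,y^+)+\Psi(x,y^-)\}\ge\tfrac12c\rho(u\ell).$$
Integrating over these $x$ and over $y\in G$ gives
$$(1+e^{2H})\|\Psi\|_{L^1}\ge c'(u\ell)^2\rho(u\ell)\ge c''\omega(n^{-1/2}).\qquad∎$$

### A.6. Unknown scale and the supercritical case

*Proof of Theorem 3.* The exact and approximate posterior densities with respect to the prior are proportional to $m(Y)$ and $m_h(Y)$. The claims for the corrected and lattice methods follow from the uniform part of Theorem A1 with $k=0$.

For the off-grid method,
$$m_h^{\rm off}(Y)=e^{-V_h/\tau^2}m_h^{\rm cor}(Y),\qquad V_h=\tfrac12\tau^2\sum_iv_h(s_i).$$
The number $V_h$ does not depend on $\tau$. By Lemma A1(c), it is bounded and $V_h\asymp h^{2\nu}d_h$.

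Let $\pi^V$ be the probability measure proportional to $e^{-V/\tau^2}\pi(d\tau)$. Theorem A1 gives $\|\pi_h^{\rm off}-\pi^{V_h}\|_{\rm TV}=O(h^{\zeta_*})$. For bounded $V\ge0$ we have $\|\pi^V-\pi\|_{\rm TV}\le CV$. Conversely,
$$\frac d{dV}E_{\pi^V}(\tau^{-2})=-\operatorname{var}_{\pi^V}(\tau^{-2})\le-c,$$
because $\pi$ is not a point mass. Since $\tau^{-2}$ is bounded on the support, $\|\pi^V-\pi\|_{\rm TV}\ge cV$. This proves the two-sided bound.

If $h=1/n$, then $h^{-1}|s-[s]|=|ns|$. The inequality $|ns|+|(n+1)s|\ge|s|$ shows that $\limsup d_h>0$ when some $s_i\ne0$. ∎

*Proof of Proposition 1.* By (A12) it suffices to treat the lattice method. We use the integration by parts identity for overlaps from spin glass theory. Put $p_j=e^{z_j}/\sum_ie^{z_i}$ and $\sigma_h^2=\operatorname{var}(z_1)$. By stationarity on the lattice,
$$E\Big(\sum_jp_jz_j\Big)=\sigma_h^2-\sum_{i,j}K_h(t_i,t_j)E(p_ip_j)=\sigma_h^2-\int K_h([s_1],[x])f_{1,h}(x)\,dx,$$
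and $f_{1,h}$ integrates to one. The left side is at most $E(\max_jz_j)\le2\sigma_h\{\log(1/h)\}^{1/2}$.

By (A1) and Lemma A1(b), $\sigma_h^2=\gamma^2\log(1/h)+O(1)$. The covariance in the integral is at most $\sigma_h^2$, and it is bounded on $\{|x-s_1|\ge r\}$. Dividing by $\sigma_h^2$ and letting $h\to0$ proves the claim with $c=1-2/\gamma$. ∎

## References

Aïdékon, E. & Shi, Z. (2014). The Seneta–Heyde scaling for the branching random walk. *Ann. Prob.* **42**, 959–93.

Baverez, G. & Wong, M. D. (2018). Fusion asymptotics for Liouville correlation functions. arXiv:1807.10207.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Prob.* **22**, no. 27.

Berestycki, N. & Powell, E. (2024). Gaussian free field and Liouville quantum gravity. arXiv:2404.16642.

Besag, J. & Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. *Biometrika* **92**, 909–20.

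Besag, J., York, J. & Mollié, A. (1991). Bayesian image restoration, with two applications in spatial statistics. *Ann. Inst. Statist. Math.* **43**, 1–20.

Bolin, D., Kirchner, K. & Kovács, M. (2018). Weak convergence of Galerkin approximations for fractional elliptic stochastic PDEs with spatial white noise. *BIT Numer. Math.* **58**, 881–906.

Bolin, D., Saduakhas, D. & Simas, A. B. (2025). Log-Gaussian Cox processes on general metric graphs. arXiv:2501.18558.

Chataignier, L. & Pain, M. (2024). Asymptotics of the overlap distribution of branching Brownian motion at high temperature. arXiv:2407.21014.

David, F., Kupiainen, A., Rhodes, R. & Vargas, V. (2016). Liouville quantum gravity on the Riemann sphere. *Commun. Math. Phys.* **342**, 869–907.

Finley, A. O., Sang, H., Banerjee, S. & Gelfand, A. E. (2009). Improving the performance of predictive process modeling for large datasets. *Comp. Statist. Data Anal.* **53**, 2873–84.

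Guivarc'h, Y. & Liu, Q. (2001). Propriétés asymptotiques des processus de branchement en environnement aléatoire. *C. R. Acad. Sci. Paris* I **332**, 339–44.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9**, 105–50.

Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Prob. Appl.* **21**, 791–804.

Lindgren, F., Rue, H. & Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Statist. Soc.* B **73**, 423–98.

Møller, J., Syversveen, A. R. & Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* **25**, 451–82.

Nychka, D., Bandyopadhyay, S., Hammerling, D., Lindgren, F. & Sain, S. (2015). A multiresolution Gaussian process model for the analysis of large spatial datasets. *J. Comp. Graph. Statist.* **24**, 579–99.

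Rhodes, R. & Vargas, V. (2014). Gaussian multiplicative chaos and applications: a review. *Prob. Surveys* **11**, 315–92.

Simpson, D., Illian, J. B., Lindgren, F., Sørbye, S. H. & Rue, H. (2016). Going off grid: computationally efficient inference for log-Gaussian Cox processes. *Biometrika* **103**, 49–70.

Spitzer, F. (1976). *Principles of Random Walk*, 2nd ed. New York: Springer.

Waagepetersen, R. (2004). Convergence of posteriors for discretized log Gaussian Cox processes. *Statist. Prob. Lett.* **66**, 229–35.
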